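# Interaction Asymmetry without Smoothness: Stable Disentanglement and Compositional Generalization at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction asymmetry guarantees that an autoencoder recovers latent concepts when its decoder limits the interactions between slots to order $n$. The existing guarantees require an $(n+1)$ times differentiable model that reconstructs the data and obeys the interaction constraint exactly. We remove these three requirements for every $n\ge1$. For smooth generators, mere continuity of the model suffices for disentanglement. On any equicontinuous family of models, the disentanglement error is at most a constant times the reconstruction error plus the violation of the constraint. For Lipschitz models, such as ReLU networks, this holds in every $L^p$ norm with no extra smoothness of the generator. The linear rate is optimal. For decoders that obey the constraint, it also holds on unseen combinations of concepts, and yields a finite-sample bound whose exponent does not depend on the number of slots. Our structural assumptions on the generator are weaker than those of Brady et al.

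## 1 Introduction

A learner that represents concepts separately can hope to understand combinations it has never seen. Brady et al. [1] gave a condition under which both abilities follow from unlabeled data. Their principle of *interaction asymmetry* asks that derivatives of order $n+1$ of the generator couple the latents inside a slot, but not latents in different slots. For $n\le2$, they proved that a model with the same restriction across slots is disentangled [1, Thm. 4.3] and generalizes compositionally [1, Thm. 4.4]. Matthes et al. [2] extended the disentanglement theorem to all $n$.

Both disentanglement proofs differentiate the identity "model equals generator" $n+1$ times. A trained model satisfies this identity only approximately, and a small error need not have small derivatives. The model may not even be differentiable. This leaves open whether a low loss says anything about the learned slots.

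**Theory.** We show that it does, for every $n\ge1$.

- Disentanglement holds for models that are only continuous (Thm. 4.1).
- The disentanglement error is linear in the reconstruction and interaction errors. In the uniform norm, this holds under any fixed modulus of continuity (Thm. 4.2).
- The linear bound extends to unseen combinations of slots (Thm. 4.4) and gives a finite-sample guarantee (Cor. 4.5).

For $n\ge2$, we also drop the linear independence between the top derivatives of different slots that is assumed in [1, 2].

**Notation.** We split $\mathbb R^d=V_1\oplus\dots\oplus V_K$ into $K\ge2$ coordinate blocks, called slots, and write $z=(z_k,z_{-k})$. For $S\subset\mathbb R^d$, $S_k$ is its projection to $V_k$, and $S_{\rm CPE}=S_1\times\dots\times S_K$. Cubes are axis-parallel and have nonempty interior. On a cube, $\mathbb E_k$, $\mathbb E_{-k}$ and $\mathbb E$ average over slot $k$, the other slots, and all slots. In a multilinear map, $u^j$ stands for $j$ copies of $u$. The $L^\infty$ norm is the supremum, and $A^+$ is the pseudoinverse.

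## 2 Background

**Definition 2.1 (Interactions of order at most $n$).** A map is *additive* if it equals $\sum_k a_k(z_k)$ with continuous $a_k$. It belongs to $\mathcal F_n$ if it is an additive map plus a polynomial of degree at most $n$.

For $C^{n+1}$ maps on a cube or on $\mathbb R^d$, this is equivalent to the vanishing of all derivatives of order $n+1$ that involve two slots [1, Thm. C.2].

**Definition 2.2 (Slot-wise maps).** A map $H$ is *slot-wise* if $H(z)=(H_k(z_{\pi(k)}))_k$ with Borel $H_k$ and a permutation $\pi$ that preserves slot dimensions.

**Generator.** Data are $x=f(z)$ for $z$ in a bounded, connected, open set $\Omega$. As in [1], $\Omega$ is *aligned-connected*: each slice $\{z\in\Omega:z_k=s\}$ is connected. The generator $f:\mathbb R^d\to\mathbb R^{d_x}$ lies in $\mathcal F_n$ and is a $C^{n+1}$ diffeomorphism of $\Omega$ onto its image. That is, $f$ is $C^{n+1}$, and $R\circ f=\mathrm{id}$ on $\Omega$ for a $C^{n+1}$ map $R$ defined near $f(\Omega)$. We call $f$ *smooth* if $f$ and $R$ are $C^\infty$.

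**Models.** Fix a closed cube $\hat{\mathcal Z}\subset\mathbb R^d$ centered at $0$. An *autoencoder* consists of a continuous encoder $\hat g:\mathbb R^{d_x}\to\hat{\mathcal Z}$ and a continuous decoder $\hat f:\hat{\mathcal Z}\to\mathbb R^{d_x}$. Neither has to be injective. With $h=\hat g\circ f$, its reconstruction and interaction errors are
$$
\varepsilon=\|\hat f\circ h-f\|_{L^p(\Omega)},\qquad
\delta=\sup_{W\subset h(\Omega)}\operatorname{dist}_{L^p(W)}(\hat f,\mathcal F_n),
$$
where $W$ ranges over closed cubes and $\sup\emptyset=0$. A decoder in $\mathcal F_n$ has $\delta=0$. For a $C^{n+1}$ decoder, $\delta$ is controlled by the $L^p$ norms of its cross-slot derivatives of order $n+1$ (Lemma A.1).

**Exact Guarantees.** Slots were shown to be identifiable for generators without interactions in [3], and for additive generators in [4]. Extrapolation for these classes is studied in [4, 5]. The class $\mathcal F_n$ comes from [1] and is used further in [2, 6]. The identifiability results of [1–5] concern exact, differentiable solutions. We treat interacting slots, $n\ge1$, and do not revisit the case $n=0$ of [3].

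**Approximate Guarantees.** Buchholz and Schölkopf [7] and Nelson et al. [8] prove approximate identifiability for maps close to local isometries. Our generators and models may be far from isometric. Low regularity also brings a specific obstacle: a planar bi-Lipschitz map can have a diagonal or antidiagonal Jacobian almost everywhere without being slot-wise [9]. Thus an almost-everywhere version of the argument in [1] would not suffice.

## 3 Interaction Asymmetry modulo Lower Orders

A reparametrization adds combinations of lower derivatives to the derivatives of order $n+1$. We therefore impose asymmetry after projecting those away. Let $\mathcal L_z$ be the span of the partial derivatives of $f$ at $z$ of orders $1,\dots,n$. Let $\Pi_z$ be the orthogonal projection onto $\mathcal L_z^\perp$, and put
$$T=T^z=\Pi_zD^{n+1}f(z).$$
Since $f\in\mathcal F_n$, this symmetric multilinear map vanishes when two arguments lie in different slots. Let $T_k$ be its restriction to $V_k$.

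Let $\mathcal I$ be the span of all values of the cross-slot second derivatives of $f$. These are the output directions in which slots interact non-additively. The orthogonal projection of $f$ onto $\mathcal I^\perp$ is additive. We denote it by $G=\sum_kG_k(z_k)$.

**Assumption 3.1.** The following hold at every $z\in\Omega$.

- **(A1) Asymmetry.** Each $T_k$ is nonzero, and there is no splitting $V_k=U\oplus U'$ into nonzero subspaces with $T_k(U,U',V_k,\dots,V_k)=0$.
- **(A2) No coupling (required only if $n=1$).** If $j\ne k$ and linear maps $X:V_j\to V_k$, $Y:V_k\to V_j$ satisfy $T_k(u,Xv)=T_j(Yu,v)$ for all $u,v$, then $X=Y=0$.
- **(A3) Transversality.** No nonzero vector in the range of $Df(z)$ lies in $\mathcal I$. Equivalently, $DG(z)$ is injective.

For $n=1,2$, all three conditions follow from the hypotheses of [1] (Prop. 4.6).

**Example 3.2.** Take scalar slots and $n\ge2$. Let the coordinates of $f$ be all monomials of degrees $1,\dots,n$, followed by $\sum_kz_k^{n+1}$. Then $\mathcal L_z$ is a hyperplane complementary to the last axis, so (A1) holds. The map $G$ retains the linear coordinates, so (A3) holds. The top derivatives of all slots are parallel, which is excluded in [1, 2].

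## 4 Theoretical Results

Throughout, $n\ge1$ is arbitrary. Complete proofs are in the appendices.

### 4.1 Disentanglement

**Theorem 4.1 (Disentanglement of continuous models).** Assume (A1) and (A2), and consider an autoencoder with $\varepsilon=\delta=0$. Then $h$ is slot-wise on $\Omega$ in each of these cases:

1. $f$ is smooth and (A3) holds;
2. the encoder and decoder are Lipschitz.

For approximate solutions, we consider a family $\mathfrak A$ of autoencoders with uniformly bounded decoders, in one of two settings.

- **Continuous setting.** The encoders and decoders share an arbitrary modulus of continuity, $f$ is smooth, and $p=\infty$.
- **Lipschitz setting.** The encoders and decoders share a Lipschitz constant, and $1\le p\le\infty$.

**Theorem 4.2 (Stable disentanglement).** Let Assumption 3.1 hold and let $S\subset\Omega$ be compact. In either setting there is a constant $C=C(f,\Omega,S,\mathfrak A,p)$ such that every autoencoder in $\mathfrak A$ admits a slot-wise map $H:S_{\rm CPE}\to\hat{\mathcal Z}$ with
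$$
\|\hat f\circ H-f\|_{L^p(S)}\le C(\varepsilon+\delta).\tag{4.1}
$$
This map also describes the encoder. In the continuous setting, for every $z\in S$,
$$
H(z)=h(z')\quad\text{for some }z'\in\Omega\text{ with }|z'-z|\le C(\varepsilon+\delta).\tag{4.2}
$$
In the Lipschitz setting,
$$
\|H-h\|_{L^p(S)}\le C(\varepsilon+\delta).\tag{4.3}
$$

**Intuition.** All the roughness of a decoder in $\mathcal F_n$ sits in functions of single slots. We treat the rough parts as additional latent coordinates, using as few as possible. Minimality forces the reconstruction identity to hold to infinite order in the enlarged slots, so Taylor expansion applies again. For stability, we linearize at an exact solution. Averaging over the other slots shows that a solution of the linearized equation is slot-wise up to a compact remainder, and asymmetry excludes that remainder. This follows the classical compactness proof of Korn's inequality. The resulting estimate is analogous to geometric rigidity [10].

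**Sharpness.** Neither the rate nor the two restrictions below can be removed.

**Proposition 4.3.** Consider (4.3) with $p=\infty$.

1. Its right side cannot be replaced by $o(\varepsilon+\delta)$.
2. Without (A3), for each $n\ge2$, the left side can be at least $c\,\varepsilon^{1/(n+1)}$ for every slot-wise $H$, with $\delta=0$ and $\varepsilon\to0$.
3. With $\Omega$ in place of $S$, it can likewise be at least $c\,\varepsilon^{1/2}$.

### 4.2 Compositional Generalization

Extrapolation requires the decoder to obey the interaction constraint outside the training region too.

**Theorem 4.4 (Stable compositional generalization).** In Thm. 4.2, $C$ and $H$ can be chosen so that, whenever $\hat f\in\mathcal F_n$ on $\hat{\mathcal Z}$,
$$
\|\hat f\circ H-f\|_{L^p(S_{\rm CPE})}\le C\varepsilon .
$$

**Intuition.** Subtract from the error its best polynomial fit in one slot. What remains is a polynomial in the other *model* slots, so a bound on a small region extends to all their values. We do this for each slot in turn.

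Now let $m=\max_k\dim V_k$. Put $r_N=N^{-1}$ if $m=1$, $r_N=N^{-1}\log N$ if $m=2$, and $r_N=N^{-2/m}$ if $m\ge3$.

**Corollary 4.5 (Finite samples).** Let Assumption 3.1 hold and let $S\subset\Omega$ be compact. Draw $N\ge2$ latents independently from a density on $\Omega$ that is bounded below by a positive constant. Let $\mathcal D$ be the class of $L$-bi-Lipschitz decoders in $\mathcal F_n$ that are bounded by $L$. For $\hat f\in\mathcal D$, let $w(z)$ be a measurable minimizer of $|\hat f(w)-f(z)|$, and let $\hat\varepsilon^2$ be the sample mean of the squared minimum. With probability at least $1-\beta$, every $\hat f\in\mathcal D$ admits a slot-wise $H$ with
$$
\|w-H\|^2_{L^2(S)}+\|\hat f\circ H-f\|^2_{L^2(S_{\rm CPE})}
\le C\Big(\hat\varepsilon^2+r_N+\frac{\log(1/\beta)}N\Big),
$$
where $C$ does not depend on $\hat f$, $N$ or $\beta$.

### 4.3 Recovering and Extending Prior Results

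**Proposition 4.6.** For $n\in\{1,2\}$, the hypotheses on $f$ in [1, Thm. 4.3] imply Assumption 3.1. That theorem then follows from Thm. 4.1(2) and the local-to-global lemma of [1].

The proof shows that sufficient independence for $n=2$, as written in [1], forces $f$ to be additive. Assumption 3.1 permits non-additive interactions, as Example 3.2 shows.

The irreducibility and separability conditions of [2], imposed at every point, imply (A1) and (A2) by the same argument. So for Euclidean slots of matching dimensions, Thm. 4.1(2) extends their local theorem from $C^{n+1}$ models to Lipschitz models, under weaker assumptions. They also treat non-injective generators and models with fewer slots, which we do not.

## 5 Conclusion

Under interaction asymmetry, disentanglement and extrapolation need neither a differentiable model nor an exact fit, and they degrade only linearly with the errors. Our constants come from compactness and are not explicit. Making them explicit remains open, as does the case of models with more latent dimensions than the generator.

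# Appendices

## A Disentanglement Proofs

### A.1 Preliminary Lemmas

Each cross-slot second derivative of $f$ is a polynomial of degree at most $n-2$ (zero if $n=1$). Its values lie in the span of its Taylor coefficients at any point. Hence $\mathcal I\subset\mathcal L_z$ and $\Pi_zG=\Pi_zf$. Taylor's theorem gives
$$
\Pi_z\big(f(z+u)-f(z)\big)=\frac{T(u^{n+1})}{(n+1)!}+o(|u|^{n+1}),\tag{A.1}
$$
$$
\Pi_zDG(z+u)v=\frac{T(u^n,v)}{n!}+o(|u|^n)|v|.\tag{A.2}
$$
Condition (A1) implies that, for $v\in V_k$,
$$
T_k(u^n,v)=0\text{ for all }u\in V_k\quad\Longrightarrow\quad v=0.\tag{A.3}
$$
Indeed, polarization gives $T_k(v,\cdot,\dots,\cdot)=0$. If $v\neq0$, then either $\dim V_k=1$ and $T_k=0$, or $\mathbb Rv$ and any complement split $V_k$.

**Lemma A.1.** The following hold on a closed cube.

(a) Each $q\in\mathcal F_n$ can be written as $\sum_ka_k+P$, with $\deg P\le n$ and $\|a_k\|_p,\|P\|_p\le C\|q\|_p$.

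(b) A continuous $L^p$ limit of elements of $\mathcal F_n$ lies in $\mathcal F_n$.

(c) A homogeneous polynomial of degree $n+1$ in $\mathcal F_n$ is additive.

(d) For $u\in C^{n+1}$, $\operatorname{dist}_{L^p}(u,\mathcal F_n)\le C\sum_\alpha\|D^\alpha u\|_p$, summed over cross-slot derivatives of order $n+1$. The constant is uniform over cubes of bounded size.

*Proof.* The operator $\mathcal A=\sum_k\mathbb E_{-k}-(K-1)\mathbb E$ is bounded on $L^p$. It fixes additive maps and sends continuous maps to additive ones. Thus $I-\mathcal A$ maps $\mathcal F_n$ into the finite-dimensional space of polynomials of degree at most $n$. This gives (a) and (b). For (c), an additive polynomial has no monomial involving two slots, and subtracting $P$ does not affect degree $n+1$.

For (d), choose $P$ so that all derivatives of $v=u-P$ up to order $n$ have mean zero. Repeated use of Poincaré's inequality bounds the cross-slot second derivatives of $v$ by the stated sum. Now $v-\mathcal Av$ is the sum of $\prod_{k\in B}(I-\mathbb E_k)\prod_{k\notin B}\mathbb E_k\,v$ over sets $B$ of at least two slots. Poincaré's inequality in two of those slots bounds each term. ∎

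The next lemma uses Harrison's description of decompositions of forms by idempotents [11]; see [12] for vector-valued forms.

**Lemma A.2.** Assume (A1) and (A2). Let $A,B:\tilde V_1\oplus\dots\oplus\tilde V_K\to\mathbb R^d$ be linear, with $A$ onto.

(a) If each $A\tilde V_j\ne0$ and $\theta\mapsto T((A\theta)^{n+1})$ is additive, then $A\tilde V_j=V_{\pi(j)}$ for a permutation $\pi$.

(b) If $A\tilde V_j=V_j$ for all $j$ and $\theta\mapsto T((A\theta)^n,B\theta)$ is additive, then $B\tilde V_j\subset V_j$ for all $j$.

*Proof.* (a) Put $X_j=A\tilde V_j$. Taking mixed derivatives and polarizing gives $T(X_i,X_j,\cdot,\dots,\cdot)=0$ for $i\ne j$. A vector in $X_i\cap\sum_{j\ne i}X_j$ therefore annihilates $T$, so it is zero by (A.3). Thus $\mathbb R^d=\bigoplus_j X_j$.

The associated projection $E$ onto $X_j$ satisfies $T(Eu,v,\dots)=T(u,Ev,\dots)$. Take $u\in V_k$ and $v\in V_l$ with $l\ne k$. If $n\ge2$, put the remaining arguments in $V_k$. The left side vanishes, so $(Ev)_k=0$ by (A.3). If $n=1$, the same conclusion follows from (A2).

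Hence $E$ preserves each $V_k$. Its image and kernel split $T_k$, so by (A1) it is zero or the identity on $V_k$. Each $X_j$ is therefore a sum of slots. The $K$ spaces $X_j$ are nonzero, so each is a single slot.

(b) For $\theta\in\tilde V_k$ and $\theta'\in\tilde V_j$ with $j\ne k$, additivity gives
$$T((A\theta)^n,B\theta')+nT((A\theta)^{n-1},A\theta',B\theta)=0.$$
If $n\ge2$, the second term vanishes, and (A.3) gives $(B\theta')_k=0$. If $n=1$, the identity and (A.3) show that $(B\theta')_k=0$ whenever $A\theta'=0$. So $(B\theta')_k=XA\theta'$ for a linear map $X$, and similarly $(B\theta)_j=-YA\theta$. Now apply (A2). ∎

**Lemma A.3 (Common tangents).** Assume (A1) and (A3). Let $Y$ be nonempty and open, with $\{s\}\times Y\subset\Omega$ and $s\in V_k$. Then
$$\bigcap_{y\in Y}\operatorname{range}DG(s,y)=\operatorname{range}DG_k(s).$$

*Proof.* The inclusion $\supset$ is clear. Conversely, let $a=DG(s,y)v(y)$ for all $y\in Y$. Then $v=DG^+a$ is $C^n$. Differentiate the identity $n$ times in a direction $u\in V_j$, $j\ne k$, and then apply $\Pi_{(s,y)}$. Only the term in which all derivatives fall on $DG$ survives. Thus $T_j(u^n,v_j(y))=0$, and $v_j=0$ by (A.3). ∎

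The following device is a smooth analogue of passing to a regular point of a Zariski closure.

**Lemma A.4 (Enlarging the slots).** Let $\gamma_j$ be continuous vector-valued maps on the factors $W_j$ of a cube $W$. There exist an open cube $U\subset W$, open sets $\tilde U_j\subset\tilde V_j=V_j\times\mathbb R^{e_j}$, continuous maps $\iota_j:U_j\to\tilde U_j$ of the form $\iota_j(w_j)=(w_j,\ast)$, and $C^\infty$ maps $\tilde\gamma_j$ on $\tilde U_j$, such that:

- $\gamma_j=\tilde\gamma_j\circ\iota_j$ on $U_j$;
- with $\iota=(\iota_j)_j$, any $C^\infty$ function that is defined near $\iota(U)$ and vanishes on $\iota(U)$ has all its derivatives zero on $\iota(U)$.

*Proof.* A factorization as in the first item exists: take $\iota_j=(w_j,\gamma_j)$ and let $\tilde\gamma_j$ be a projection. For each $j$, choose one with $e_j$ minimal over all open subcubes of $W_j$. Shrink the subcubes to a common side length.

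Let $F$ vanish on $\iota(U)$, and freeze all slots except $j$. Suppose $F$ has a nonzero derivative in an added coordinate at some point of $\iota_j(U_j)$. The implicit function theorem expresses that coordinate smoothly in terms of the others on the nearby zero set. It can then be eliminated over a smaller cube, contradicting minimality. So all these derivatives vanish on $\iota_j(U_j)$.

Suppose next that the derivative in $w_j$ is nonzero at some point of $\iota_j(U_j)$. Nearby, $\{F=0\}$ is a smooth hypersurface containing $\iota_j(U_j')$ for a smaller cube $U_j'$. By the previous paragraph, its projection to $V_j$ is critical at every point of $\iota_j(U_j')$. Then $U_j'$ consists of critical values, contradicting Sard's theorem.

Thus all first derivatives of $F$ vanish on $\iota(U)$. Apply this conclusion to those derivatives and iterate. ∎

We use two further consequences of Sard's theorem, for a $C^\infty$ map $F$ defined near $\iota(U)$.

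- **(S1)** If $F(\iota(U))$ has interior, then $DF$ is onto at some point of $\iota(U)$. After shrinking $U$, it is onto at all of them.
- **(S2)** If the derivative of $F$ along $\tilde V_j$ vanishes on $\iota(U)$, then $F\circ\iota$ does not depend on $w_j$. Indeed, with the other slots frozen, each component has as its image an interval of measure zero.

**Lemma A.5 (Covering).** Let continuous maps $u_i:X\to\mathbb R^d$ on a closed cube $X\subset\mathbb R^d$ converge uniformly to an injective map $u$. Let $Y\subset u(\operatorname{int}X)$ be compact. Then $Y\subset u_i(X)$ for large $i$. If $p=\infty$ or the $u_i$ are uniformly Lipschitz, then for these $i$ and every continuous $F$,
$$\|F\|_{L^p(Y)}\le C\|F\circ u_i\|_{L^p(u_i^{-1}(Y))}.$$

*Proof.* By invariance of domain, there is $r>0$ with $\bar B(y,r)\subset u(X)$ for all $y\in Y$. Once $\|u_i-u\|_\infty\le r$, the map $v\mapsto y+v-u_i(u^{-1}(v))$ sends this ball to itself. A Brouwer fixed point gives a preimage of $y$. This proves the inclusion and the case $p=\infty$. For the other case, a $\Lambda$-Lipschitz map increases volume by a factor of at most $\Lambda^d$. Apply this to the superlevel sets of $|F\circ u_i|$. ∎

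### A.2 Exact Solutions

**Proposition A.6.** Assume (A1) and (A2). Let $\phi:W\to\Omega$ be continuous and injective on a closed cube, with $f\circ\phi\in\mathcal F_n$. Suppose either that $\phi$ is bi-Lipschitz, or that $f$ is smooth and (A3) holds. Then $\phi$ is slot-wise.

*Proof.* Write $q=f\circ\phi=\sum_ja_j(w_j)+P(w)$.

*Bi-Lipschitz case.* Each $a_j$ is Lipschitz, so it is differentiable on a set $N_j\subset\operatorname{int}W_j$ of full measure. At $w\in N=\prod_jN_j$, the map $\phi=R\circ q$ is differentiable, and $A=D\phi(w)$ is invertible.

The maps $u\mapsto t^{-n-1}\Pi_{\phi(w)}(q(w+tu)-q(w))$ lie in $\mathcal F_n$. By (A.1), they converge uniformly on the unit cube to $T((Au)^{n+1})/(n+1)!$. Lemmas A.1(b,c) and A.2(a) give a permutation $\pi_w$ with $AV_j=V_{\pi_w(j)}$.

It remains to show that $\pi_w$ is constant. Fix $w_j\in N_j$. On $N$, the restriction of $D\phi(w)$ to $V_j$ equals
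$$Df(\phi(w))^+\big(Da_j(w_j)+D_jP(w)\big).$$
This expression is continuous in $w_{-j}$ on all of $W_{-j}$. On a dense set it is uniformly bounded below and has range in a single slot, so the same holds everywhere. By connectedness, that slot does not depend on $w_{-j}$.

Thus $\pi_w(j)$ depends only on $w_j$. Changing $w_j$ alone leaves every other value of the permutation fixed, and so leaves $\pi_w(j)$ fixed too. Hence $\pi_w$ is constant on $N$. A Lipschitz function on a cube does not depend on variables in which its derivatives vanish almost everywhere. So $\phi$ is slot-wise.

*Continuous case, Step 1: a small cube.* Apply Lemma A.4 to the $a_j$. Put $\tilde q=\sum_j\tilde a_j+P$, and $\Phi=R\circ\tilde q$ near $\iota(U)$. Then $\Phi\circ\iota=\phi$. The function $\tilde q-f\circ\Phi$ vanishes on $\iota(U)$, and therefore vanishes there to infinite order.

Every Taylor term of $\tilde q$ of degree $n+1$ is additive in the enlarged slots. By (A.1), $\theta\mapsto T((D\Phi\,\theta)^{n+1})$ is therefore additive at each point of $\iota(U)$.

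The set $\phi(U)$ is open, so by (S1) we may assume that $D\Phi$ is onto along $\iota(U)$. By (S2) and injectivity, $D\Phi|_{\tilde V_j}$ cannot vanish over a whole subcube. After shrinking $U$ for each $j$, it vanishes nowhere on $\iota(U)$. Lemma A.2(a) now gives $D\Phi\,\tilde V_j=V_{\pi(j)}$, with $\pi$ constant by continuity. By (S2), $\phi_{\pi(j)}$ depends only on $w_j$ on $U$. Injectivity forces the slot dimensions to match. Relabel so that $\pi$ is the identity.

*Step 2: propagation.* On $W$, the map $G\circ\phi$ is additive up to a polynomial. It is additive on $U$, so that polynomial is additive. Thus $G\circ\phi=\sum_jb_j(w_j)$ on all of $W$.

Suppose $\phi$ is slot-wise on a product $U$ of closed cubes, and write $t(y)$ for the components $\phi_{-k}$ at $y\in U_{-k}$. We show that $U_k$ can be replaced by $W_k$. Let $X$ be the set of $x\in W_k$ for which some $s$ satisfies
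$$\phi(x,y)=(s,t(y))\quad\text{for all }y\in U_{-k}.$$
This set is closed and contains $U_k$.

To see that it is open, let $x_0\in X$, with value $s_0$, and let $x\to x_0$. Choose $s$ to minimize the norm of
$$r=G_k(s_0)+b_k(x)-b_k(x_0)-G_k(s)$$
over a small closed ball around $s_0$ on which $G_k$ is injective. Then $s\to s_0$, and so $r\perp\operatorname{range}DG_k(s)$ for $x$ close to $x_0$. Additivity gives
$$r=G(\phi(x,y))-G(s,t(y))\quad\text{for all }y\in U_{-k}.$$
Both arguments of $G$ tend to $(s_0,t(y))$, where $G$ is a $C^1$ immersion.

If $r\ne0$ along a sequence, any limit point of $r/|r|$ therefore lies in $\operatorname{range}DG(s_0,t(y))$ for all $y$. The set $t(U_{-k})$ has interior, so Lemma A.3 puts this unit vector in $\operatorname{range}DG_k(s_0)$. It is also orthogonal to that space, a contradiction.

Hence $r=0$ for $x$ near $x_0$. Local injectivity of $G$, which is uniform on compact subsets of $\Omega$, gives $x\in X$. So $X=W_k$. Repeat for $k=1,\dots,K$. ∎

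*Proof of Theorem 4.1.* Since $\hat f\circ h=f$, the map $h$ is injective and open on $\Omega$, with inverse $\phi=R\circ\hat f$. On each closed cube in $h(\Omega)$, Lemma A.1(b) gives $f\circ\phi=\hat f\in\mathcal F_n$. In case 2, $\phi$ is bi-Lipschitz there. By Prop. A.6, $h$ is slot-wise near every point.

The local permutation is unique because $h$ is open. It is therefore constant on the connected set $\Omega$. After relabeling, $h_k$ is locally constant on each slice $\{z_k=s\}$. The slices are connected, so $h_k$ depends only on $z_k$. ∎

### A.3 The Linearized Inequality

Call $\zeta:W\to\mathbb R^d$ *centered* if $\mathbb E_{-k}\zeta_k=0$ for all $k$.

**Proposition A.7.** Let Assumption 3.1 hold. Let $\phi=(\phi_k(w_k))_k:W\to\Omega$ be continuous and injective on a closed cube. Suppose that $f$ is smooth or that $\phi$ is bi-Lipschitz. Put $J=DG\circ\phi$. There is $C$ such that every continuous centered $\zeta$ satisfies
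$$\|\zeta\|_{L^p(W)}\le C\operatorname{dist}_{L^p(W)}(J\zeta,\mathcal F_n).$$

*Proof.* Otherwise there are centered $\zeta_i$ of norm one and $q_i\in\mathcal F_n$ with $J\zeta_i-q_i\to0$. Below, $o(1)$ refers to the $L^p$ norm. Note that $J=[J_1(w_1),\dots,J_K(w_K)]$.

*Step 1: compactness.* By Lemma A.1(a), $q_i=\sum_ka_{ik}+P_i$ with all terms bounded in $L^p$. Let $Q=I-JJ^+$ and $M_k=\mathbb E_{-k}Q$. Each $Q(w)$ is an orthogonal projection, so Lemma A.3 gives $\ker M_k=\operatorname{range}J_k$. Thus $M_k$ has constant rank, $M_k^+$ is continuous, and $I=J_kJ_k^++M_k^+M_k$.

Since $QJ=0$, we have $Qq_i=o(1)$. Averaging over the slots other than $k$ gives
$$
M_ka_{ik}=-\mathbb E_{-k}\Big[Q\Big(\sum_{j\ne k}a_{ij}+P_i\Big)\Big]+o(1).
$$
In the first term on the right, $w_k$ enters only through $Q$ and $P_i$. This term is therefore uniformly bounded and equicontinuous. Hence $a_{ik}=J_k(J_k^+a_{ik})+b_{ik}+o(1)$ with bounded, equicontinuous $b_{ik}$.

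Sum over $k$, add $P_i$, and multiply by $J^+$. This gives
$$\zeta_i=(J_k^+a_{ik})_k+\beta_i+o(1)$$
with bounded, equicontinuous $\beta_i$. The centering operator $(v_k)_k\mapsto(v_k-\mathbb E_{-k}v_k)_k$ fixes $\zeta_i$ and annihilates the first term on the right. By Arzelà–Ascoli, a subsequence of $\zeta_i$ converges in $L^p$ to a continuous centered $\zeta$ of norm one. By Lemma A.1(b),
$$J\zeta=\sum_ja_j+P\in\mathcal F_n.$$
If $\phi$ is Lipschitz, so are $J$, $J^+$, $Q$ and $M_k^+$. The $\beta_i$ are then uniformly Lipschitz, and $\zeta$ is Lipschitz.

It suffices to show that each $\zeta_k$ depends only on $w_k$. Centering then forces $\zeta=0$, a contradiction.

*Step 2: bi-Lipschitz $\phi$.* Let $w$ be an interior point where $\phi$ and $\zeta$ are differentiable. For a constant vector $v$, the map $Jv$ is additive. Hence
$$u\mapsto t^{-n-1}\Pi_{\phi(w)}J(w+tu)\big(\zeta(w+tu)-\zeta(w)\big)$$
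lies in $\mathcal F_n$. By (A.2), it converges uniformly on the unit cube to $T((D\phi\,u)^n,D\zeta\,u)/n!$. Lemmas A.1(b,c) and A.2(b) show that $D\zeta(w)$ is block diagonal. This holds almost everywhere, which proves the claim.

*Step 3: smooth $f$.* Apply Lemma A.4 to $\gamma_j=(\phi_j,a_j)$. Put $\tilde q=\sum_j\tilde a_j+P$ and $Z=DG(\tilde\phi)^+\tilde q$, so that $Z\circ\iota=\zeta$. The function $DG(\tilde\phi)Z-\tilde q$ vanishes on $\iota(U)$, and hence to infinite order there. By (S1), we may assume that $D\tilde\phi$ is onto along $\iota(U)$.

At $\tilde w\in\iota(U)$, the map $DG(\tilde\phi)(Z-Z(\tilde w))$ has the same Taylor series as $\tilde q-DG(\tilde\phi)Z(\tilde w)$. The latter is additive up to a polynomial of degree at most $n$. By (A.2), $\theta\mapsto T((D\tilde\phi\,\theta)^n,DZ\,\theta)$ is therefore additive. Lemma A.2(b) and (S2) show that $\zeta_k$ depends only on $w_k$ on $U$.

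Consequently $P$ is additive and can be absorbed into the $a_j$. After shifting constants, $a_j=J_j\zeta_j$ on $U_j$. For any $x\in W_k$ and all $y\in U_{-k}$,
$$a_k(x)=(J\zeta)(x,y)-\sum_{j\ne k}a_j(y_j)\in\operatorname{range}J(x,y).$$
Lemma A.3 gives $a_k(x)\in\operatorname{range}J_k(x)$. Since $J$ is injective, $\zeta_k=J_k^+a_k$ on all of $W$, as required. ∎

### A.4 Local Stability

We now prove Thm. 4.2. Write $\sigma=\varepsilon+\delta$. The constant map $H=h(z_*)$, for any $z_*\in\Omega$, makes all the errors in Thms. 4.2 and 4.4 uniformly bounded. So if the $i$th model violates a claim with $C=i$, then $\sigma_i\to0$. It thus suffices to prove the bounds along a subsequence of any sequence in $\mathfrak A$ with $\sigma_i\to0$. Below, $O(\sigma_i)$ means at most $C\sigma_i$ for large $i$, where $C$ may depend on the subsequence.

By Arzelà–Ascoli, we may assume that $\hat f_i\to\hat f$ on $\hat{\mathcal Z}$ and $h_i\to h$ on $\Omega$ uniformly. Then $\hat f\circ h=f$, so $h$ is injective and open. On each compact subset of $h(\Omega)$, the maps $\phi_i=R\circ\hat f_i$ are defined for large $i$ and converge uniformly to $\phi=h^{-1}$. In the Lipschitz setting they are uniformly Lipschitz there, and $\phi$ is bi-Lipschitz.

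Put $e_i=|\hat f_i\circ h_i-f|$. Since $R$ and $f$ are locally Lipschitz, on compact subsets of $\Omega$ we have
$$
|\phi_i\circ h_i-\mathrm{id}|\le Ce_i,\qquad
|(f\circ\phi_i-\hat f_i)\circ h_i|\le Ce_i.\tag{A.4}
$$

Fix $z\in\Omega$. Choose a closed cube $X\subset\Omega$ centered at $z$, and a closed cube $W=W^z\subset h(\operatorname{int}X)$ centered at $h(z)$. By Lemma A.5, $W\subset h_i(X)$ for large $i$. The same lemma, (A.4) and the definition of $\delta_i$ give
$$\operatorname{dist}_{L^p(W)}(f\circ\phi_i,\mathcal F_n)=O(\sigma_i).\tag{A.5}$$
In the limit, $f\circ\phi\in\mathcal F_n$, so $\phi$ is slot-wise on $W$ by Prop. A.6. As in the proof of Thm. 4.1, after relabeling, $h=(h_k(z_k))_k$ on all of $\Omega$.

On $W$, define the slot-wise map $\psi_i=\psi_i^z=(\mathbb E_{-k}\phi_{ik})_k$. The difference $\zeta_i=\phi_i-\psi_i$ is centered. Both $\phi_i$ and $\psi_i$ converge uniformly to $\phi$, so
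$$G\circ\phi_i-G\circ\psi_i=J\zeta_i+o(1)|\zeta_i|$$
uniformly on $W$. The map $G\circ\psi_i$ is additive, and $G\circ\phi_i$ is a projection of $f\circ\phi_i$. Prop. A.7 and (A.5) therefore give $\|\zeta_i\|_p\le C\sigma_i+o(1)\|\zeta_i\|_p$. Hence
$$\|\phi_i-\psi_i^z\|_{L^p(W^z)}=O(\sigma_i).\tag{A.6}$$

### A.5 From Local to Global Stability

**Continuous setting.** For $z,z'\in\Omega$ with $z_k=z'_k$, we claim that
$$\psi^z_{ik}-\psi^{z'}_{ik}=O(\sigma_i)\quad\text{uniformly near }h_k(z_k).\tag{A.7}$$
This defines an equivalence relation on the slice. By (A.6), it holds whenever $h(z')\in\operatorname{int}W^z$. Its classes are thus open, and the claim follows because the slice is connected.

Cover $S_k$ by finitely many closed cubes $X^a$, with points $y^a$ such that $X^a\times\{y^a\}\subset\Omega$. Set $H_{ik}(s)=h_{ik}(s,y^a)$, using the least $a$ with $s\in X^a$. Then $H_{ik}\to h_k$ uniformly on $S_k$.

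Fix $z\in S$. For $s$ near $z_k$, only indices $a$ with $z_k\in X^a$ occur. Taking $z'=(z_k,y^a)$ in (A.7), and then using (A.6) and (A.4), gives
$$
\psi^z_{ik}(H_{ik}(s))=\phi_{ik}(h_i(s,y^a))+O(\sigma_i)=s+O(\sigma_i).
$$
So for $u\in S$ near $z$, we have $H_i(u)\in W^z$ and $\phi_i(H_i(u))=u+O(\sigma_i)$. Since $W^z\subset h_i(X)$, we can write $H_i(u)=h_i(u')$ with $u'\in X$. By (A.4), $u'=u+O(\sigma_i)$. Compactness of $S$ gives (4.2). Finally, (4.1) follows from
$$|\hat f_i(H_i(u))-f(u)|\le\varepsilon_i+|f(u')-f(u)|.$$

**Lipschitz setting.** By (A.4) and Lemma A.5, $\|h_i\circ\phi_i-\mathrm{id}\|_{L^p(W)}=O(\sigma_i)$. By (A.6), the same holds for $h_i\circ\psi_i-\mathrm{id}$. Define
$$H^z_{ik}(s)=\mathbb E_{-k}\,h_{ik}\big(s,\psi_{i,-k}(w_{-k})\big).$$
These maps take values in $\hat{\mathcal Z}_k$, are uniformly Lipschitz on bounded sets, and converge uniformly to $h_k$ on $\phi_k(W_k)$.

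Averaging the $k$th component of $h_i\circ\psi_i-\mathrm{id}$ over $w_{-k}$ gives $\|H_i^z\circ\psi_i-\mathrm{id}\|_{L^p(W)}=O(\sigma_i)$. Together with (A.6), this yields $\|(H^z_i-h_i)\circ\phi_i\|_{L^p(W)}=O(\sigma_i)$. Apply Lemma A.5 to the $\phi_i$ and a closed cube $U^z\subset\phi(\operatorname{int}W)$ centered at $z$. We obtain
$$\|H_i^z-h_i\|_{L^p(U^z)}=O(\sigma_i).\tag{A.8}$$

The argument for (A.7) now shows that $H^z_{ik}-H^{z'}_{ik}=O(\sigma_i)$ in $L^p$ near $z_k$, whenever $z_k=z_k'$. Cover $S_k$ by finitely many closed cubes $X^a\subset\operatorname{int}U_k^{z^a}$. Set $H_{ik}=H_{ik}^{z^a}$ on $X^a$, again using the least index.

If $z\in S$ and $z_k\in X^a$, choose $z'\in\operatorname{int}U^{z^a}$ with $z'_k=z_k$. Near $z_k$, the maps $H^{z^a}_{ik}$ and $H^{z'}_{ik}$ differ by $O(\sigma_i)$ in $L^p$ by (A.8), and so do $H^{z'}_{ik}$ and $H^z_{ik}$. Compactness of $S$ and (A.8) give (4.3). The Lipschitz bound on $\hat f_i$ then gives (4.1). Here too, $H_{ik}\to h_k$ uniformly on $S_k$. This proves Thm. 4.2. ∎

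## B Compositional Generalization Proofs

*Proof of Theorem 4.4.* Enlarge $S$ to a finite union of closed cubes $U^1,\dots,U^M\subset\Omega$ whose interiors have connected union. Use the sequence and the maps $H_i$ from Appx. A.4–A.5, with $\hat f_i\in\mathcal F_n$, so that $\sigma_i=\varepsilon_i$. The error $D_i=\hat f_i\circ H_i-f$ is $O(\varepsilon_i)$ in $L^p(S)$.

Let $\Lambda^a_k$ replace a function of $z_k$ by its least-squares polynomial fit of degree at most $n$ on $U^a_k$, with the other slots frozen. This operator is bounded from $L^p(U_k^a)$ to $L^p(S_k)$. Write $z=(x,y)$ with $x=z_k$. Then
$$(I-\Lambda_k^a)D_i(x,y)=r_{i,x}(H_{i,-k}(y))$$
for a polynomial $r_{i,x}$ of degree at most $n$. Indeed, $I-\Lambda^a_k$ annihilates functions of $y$ alone and the polynomial part of $f$. Every remaining term of $D_i$ is a polynomial in $H_{i,-k}(y)$ with coefficients depending on $x$.

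The map $h_{-k}$ is continuous and $h_{-k}(U^a_{-k})$ has interior. So $r\mapsto\|r\circ h_{-k}\|_{L^p(U^a_{-k})}$ is a norm on polynomials of degree at most $n$. By finite dimensionality and the uniform convergence $H_i\to h$, for large $i$ all such polynomials satisfy
$$\sup_{\hat{\mathcal Z}_{-k}}|r|\le C\|r\circ H_{i,-k}\|_{L^p(U^a_{-k})}.$$
Apply this to $r_{i,x}$ and take the $L^p$ norm in $x$. With $Y=\prod_{j\ne k}S_j$, we get
$$\|(I-\Lambda_k^a)D_i\|_{L^p(U^a_k\times Y)}\le C\|D_i\|_{L^p(U^a)}=O(\varepsilon_i).$$

If the interiors of $U^a$ and $U^b$ meet, then $(\Lambda^a_k-\Lambda^b_k)D_i$ is $O(\varepsilon_i)$ in $L^p((U^a_k\cap U^b_k)\times Y)$. It is a polynomial in $x$ of degree at most $n$, so the same bound holds on $S_k\times Y$. Following chains of overlapping cubes gives
$$\|(I-\Lambda^1_k)D_i\|_{L^p(S_{\rm CPE})}=O(\varepsilon_i)\quad\text{for every }k.$$
Finally,
$$D_i=\Lambda^1_1\cdots\Lambda^1_KD_i+\sum_k\Lambda^1_1\cdots\Lambda^1_{k-1}(I-\Lambda^1_k)D_i.$$
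In $L^p(S_{\rm CPE})$, the first term is bounded by $C\|D_i\|_{L^p(U^1)}$, and each of the others is $O(\varepsilon_i)$. ∎

*Proof of Corollary 4.5.* Let $\rho(z)=|\hat f(w(z))-f(z)|$. By Kirszbraun's theorem, followed by projection onto $\hat{\mathcal Z}$, the map $\hat f^{-1}$ extends to an $L$-Lipschitz encoder. For this encoder, $|h-w|\le L\rho$ and $|\hat f\circ h-f|\le(1+L^2)\rho$. Let $\mu$ be the sampling law and $\mu_N$ the empirical law. By Thms. 4.2 and 4.4 and the lower bound on the density, it suffices to bound $\int\rho^2d\mu$.

The operator $\mathcal A$ of Lemma A.1 writes each decoder as a bounded polynomial plus $K$ uniformly bounded, uniformly Lipschitz functions of at most $m$ variables. Such functions have uniform $t$-nets of log-cardinality $O(t^{-m})$ [13], and hence so does $\mathcal D$. Replacing a decoder by one within distance $t$ changes $\rho$ by at most $t$.

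For a fixed event $B$, Chernoff's bound gives $\mu(B)\le2\mu_N(B)+8s/N$ with probability at least $1-e^{-s}$. Apply this to $\{\rho>2t\}$ for every net element and every dyadic $t\le1$, with $s=C't^{-m}+\log(1/\beta)$ and $C'$ large. By a union bound, with probability at least $1-\beta$, all decoders and all these $t$ satisfy
$$\mu(\rho>3t)\le2\mu_N(\rho>t)+C\,\frac{t^{-m}+\log(1/\beta)}N.$$
Since $\rho$ is uniformly bounded,
$$\int\rho^2d\mu\le CN^{-2/m}+C\sum_tt^2\mu(\rho>3t),$$
where $t$ runs over dyadic values in $[N^{-1/m},1]$. Now use $\sum_tt^2\mu_N(\rho>t)\le2\hat\varepsilon^2$ and $N^{-1}\sum_tt^{2-m}\le Cr_N$. ∎

## C Assumptions from Prior Work

*Proof of Proposition 4.6.* Let $\mathcal E_k$ be the span of the derivatives of order $n+1$ within slot $k$. Sufficient independence [1] says that the column spaces of certain blocks of derivatives form a direct sum. In particular, $\mathcal L_z+\mathcal E_1+\dots+\mathcal E_K$ is direct, so $\Pi_z$ is injective on $\bigoplus_k\mathcal E_k$.

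Interaction asymmetry for all equivalent generators says that $D^{n+1}f|_{V_k}$ is nonzero and splits in no basis. This gives (A1). The two sides of the identity in (A2) lie in independent spaces, so both vanish, and (A.3) gives $X=Y=0$.

For $n=1$ we have $\mathcal I=0$. For $n=2$, each cross-slot second derivative occurs in two different blocks of [1, Defn. 4.2]. Directness forces it to vanish, so again $\mathcal I=0$. This gives (A3).

Finally, take a model as in [1, Thm. 4.3] and an interior point of the latent support. Restrict the decoder to a small cube around the corresponding code, translated to the origin, and extend its inverse to a Lipschitz encoder. On a sufficiently small cube $\Omega$ we have $\varepsilon=\delta=0$, so Thm. 4.1(2) applies. Thus $Dh$ permutes the slots on the interior of the support. By continuity it does so on the whole regular closed support. The local-to-global lemma in [1, Appx. A.3] then gives their conclusion. ∎

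## D Sharpness Examples

*Proof of Proposition 4.3.* In each example $f$ is bi-Lipschitz on $\Omega$, and the maps $h$ are uniformly Lipschitz. They are therefore realized by uniformly Lipschitz encoders into a large cube $\hat{\mathcal Z}$. All decoders lie in $\mathcal F_n$, so $\delta=0$. Also $h\to\mathrm{id}$, so only the identity permutation has to be considered.

1. Take Example 3.2 on a cube $\Omega$, and let $S$ be a smaller cube. Set $\hat f=f$ and $h(z)=z+rz_2e_1$. Then $\varepsilon=O(r)$, while $h$ has distance at least $cr$ from every slot-wise map.

2. Let $\Omega=(-\frac12,\frac12)^2$, $S=[-\frac14,\frac14]^2$ and
$$f(z)=\big(z_1(1+z_2),\ z_1^{n+1},\dots,z_1^{2n+1},\ z_2,\dots,z_2^{n+1}\big).$$
To verify (A1) at a point $c$, we need, for each $k$, a linear combination of coordinates whose first nonconstant Taylor term is a nonzero multiple of $(z_k-c_k)^{n+1}$. For $k=2$, use $(z_2-c_2)^{n+1}$ without its constant term. For $k=1$, use $z_1^{n+1}$ if $c_1=0$, and $\int_0^{z_1}s^n(s-c_1)^n\,ds$ otherwise.

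   Put $b(s)=\frac14\max(r-|s|,0)$ and $\hat f(w)=f(w)+b(w_1)e_1$. Let $h_2=z_2$, and define $h_1$ by
$$h_1(1+z_2)+b(h_1)=z_1(1+z_2).$$
The left side has slope at least $\frac14$ in $h_1$, so $h$ is well defined and uniformly Lipschitz. We have $h_1=z_1$ if $|z_1|\ge r$, and $|h_1|<r$ otherwise. Hence $\varepsilon=O(r^{n+1})$. However, $h_1(0,z_2)=-r/(5+4z_2)$ varies by $r/12$ on $S$. So $h$ has distance at least $r/24$ from every slot-wise map.

3. Let $n=1$, $\Omega=\{|z_1|+|z_2|<1\}$ and $f(z)=(z_1,z_1^2,z_2,z_2^2)$, which satisfies Assumption 3.1. Put $b(s)=\max(s-1+r,0)$, $\hat f(w)=f(w)+b(w_1)e_3$ and $h(z)=(z_1,z_2-b(z_1))$. Only the last coordinate is reconstructed incorrectly. Where $b(z_1)\ne0$ we have $|z_2|<r$, so $\varepsilon\le3r^2$. But $h_2(z_1,0)$ takes every value in $(-r,0]$. So $h$ has distance at least $r/2$ from every slot-wise map on $\Omega$. ∎
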